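# EXACT RECOVERY BY SEMIDEFINITE PROGRAMMING IN THE BINARY STOCHASTIC BLOCK MODEL WITH POOLED SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semidefinite programming (SDP) is known to reach the exact recovery threshold of the binary symmetric Stochastic Block Model (SBM) with partially revealed labels. When the graph alone is insufficient, that threshold requires almost all $n$ labels to be revealed. We show that the same conclusion holds when the revealed labels are replaced by polynomially fewer random signed sums of them, chosen without looking at the graph. We determine how many sums the SDP needs, including the leading constant, for any mixture of revealed and pooled labels. No estimator can reduce this number by more than a logarithmic factor, even if the sums are chosen adaptively.

**Index Terms:** Exact Recovery, Semidefinite Programming, Stochastic Block Model, Side Information, Pooled Data.

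## 1. INTRODUCTION

Information about the members of a network is often available only in aggregate. A survey, for instance, may report how many people in a group belong to each community without naming them. This paper asks how much information of this kind is needed, together with the graph, to identify every label.

The binary symmetric SBM has $n$ nodes in two communities of equal size. Edges appear independently, with probability $p=a\frac{\log n}{n}$ inside a community and $q=b\frac{\log n}{n}$ across, where $a>b>0$ are fixed. Put

$$I\triangleq\frac{(\sqrt a-\sqrt b)^2}{2},\qquad N\triangleq\frac{n^{1-I}}{\sqrt{2\pi\sqrt{ab}\,\log n}} .$$

The graph alone permits exact recovery if and only if $N\to0$, that is, $I\ge1$ [2, 3].

Side information changes this limit. If each label is revealed with probability $1-\epsilon$, where $\epsilon=n^{-\beta+o(1)}$, the threshold moves to $I+\beta=1$ [4]. More general observations, still one per node, are treated in [4–6]. Gadde et al. [7] choose the revealed nodes after seeing the graph. They show that about $n^{1-I}$ labels are necessary and that, under an additional condition, a larger power of $n$ suffices.

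SDP attains the threshold without side information [8, 9]. Esmaeili, Saad and Nosratinia [1, Theorem 1] proved that with partially revealed labels it succeeds whenever $(\sqrt a-\sqrt b)^2+2\beta>2$, and they extended this to other node features in [10]. For $I<1$, the theorem of [1] uses $(1-o(1))n$ revealed labels.

We strengthen that theorem by weakening its side information. A *tally* of a set of nodes is a sum of their labels with known, independent, uniformly random signs. For $I<1$ we show the following.

- Under the condition of [1], the revealed labels can be discarded and replaced by $\Theta(N)$ tallies of them. The SDP still returns the exact partition.
- When $I+\beta<1$, so that the revealed labels are insufficient, $\Theta(\epsilon N)$ tallies of the missing labels restore exact recovery by SDP.

In both cases we find the constant at which the SDP passes from failure to success. A converse for all estimators matches these results up to a factor of order $\log n$. We do not close that last factor.

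The proof draws on several earlier ideas. Compressing data for a decoder that holds a correlated observation goes back to Slepian and Wolf [13], and pooled labels without a graph are studied in [14]. Fei and Chen [11] analyzed the SDP below the threshold through degree margins. Guo, Fang and Lu [12], working with logarithmically many communities, showed that the surroundings of a node reduce its effective margin, and they used locally supported vectors to prove failure. Lemmas 3 and 6 use this mechanism, here with additive precision $o(1)$. The transition for random linear constraints is the one known in compressed sensing [15–17], and the use of fresh rows to complete a certificate follows Gross [18].

**Notation:** $\mathbf I$, $\mathbf J$ and $\mathbf 1$ are the identity matrix, the all-one matrix and the all-one vector. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_*$ is the nuclear norm, and $\circ$ is the entrywise product. $\operatorname{Diag}$ forms a diagonal matrix and $\operatorname{diag}$ extracts a diagonal. We write $t_+=\max(t,0)$, "whp" for "with probability $1-o(1)$", and $o_P,O_P$ for orders in probability.

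## 2. DETECTION VIA SDP

Let $G$ be the adjacency matrix and let $X^*\in\{\pm1\}^n$ be the labels, with $\mathbf 1^TX^*=0$. Independently of everything else, each node is

- *erased* with probability $\epsilon$,
- *pooled* with probability $\rho$, or
- *revealed* with probability $1-\epsilon-\rho$.

The corresponding sets $F$, $U$ and $R$ are known. The vector $Y$ equals $X^*$ on $R$ and is zero elsewhere. The known $m\times n$ matrix $\Phi$ has independent uniform signs in the columns of $U$ and zeros elsewhere. We observe $G$, $Y$ and the tallies $T=\Phi X^*$. The parameters $\epsilon,\rho,m$ may depend on $n$. The model of [1] is the case $\rho=0$.

For balanced $X$, the likelihood of $G$ is an increasing function of $X^TGX$. Maximum likelihood therefore maximizes $X^TGX$ over balanced $X\in\{\pm1\}^n$ with $X^TY=Y^TY$ and $\|\Phi X-T\|^2=0$. Relaxing $Z=XX^T$ gives

$$\begin{aligned}\max_{Z,X}\quad&\langle G,Z\rangle\\ \text{subject to}\quad&\begin{bmatrix}1&X^T\\X&Z\end{bmatrix}\succeq0,\qquad Z_{ii}=1\ \ (i\in[n]),\\ &\langle \mathbf J,Z\rangle=0,\qquad X^TY=Y^TY,\\ &\langle\Phi^T\Phi,Z\rangle-2T^T\Phi X+T^TT=0 .\end{aligned}\tag{1}$$

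This program does not use $a$, $b$, $\epsilon$ or $\rho$. Let $Z^*=X^*X^{*T}$ and $r=\sqrt{a/b}$. For a standard normal $g$, define

$$\psi(s)\triangleq\mathbb E(g-s)_+^2,\qquad \delta(\kappa)\triangleq\min_{\tau>0}\sum_{\ell\in\mathbb Z}r^\ell\,\psi\big(\tau(\ell-\kappa)\big).\tag{2}$$

The function $\psi$ is convex and decreasing, with $\psi(s)\le e^{-s^2/2}$ for $s\ge0$. The series converges locally uniformly. It tends to infinity as $\tau\to0$ or $\tau\to\infty$, locally uniformly in $\kappa$. Hence $\delta$ is positive and continuous on $\mathbb R$.

**Theorem 1.** *Suppose that $\epsilon N\to0$ and $\rho\to\rho_0\in[0,1]$, and let*

$$\kappa=\frac{2\rho_0\sqrt{ab}}{a-b}.$$

*The following hold uniformly over balanced $X^*$.*

*(i) Suppose that either $\rho N\to0$, or $m\to\infty$ and $\liminf m/(\rho N)>\delta(\kappa)$. Then whp every optimal solution of (1) has $Z=Z^*$.*

*(ii) Suppose that $\rho N\to\infty$ and $\limsup m/(\rho N)<\delta(\kappa)$. Then whp no optimal solution of (1) has $Z=Z^*$.*

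For $\rho=0$, the feasible matrices $Z$ are those of the program in [1], and $(\sqrt a-\sqrt b)^2+2\beta>2$ implies $\epsilon N\to0$. So part (i) contains [1, Theorem 1], apart from the trivial case $a=b$, $\beta>1$, in which whp no label is erased. Taking $\rho=1-\epsilon$ gives the first claim of the introduction. Pooling the missing labels instead of erasing them gives the second.

*Proof.* Write $x=X^*$, $\Lambda=\log n$, $\mu=(a-b)/2$ and $\nu=\rho N$. The *margin* of node $i$ is $d_i=x_i(Gx)_i$. Put

$$S=\operatorname{Diag}(d)-\operatorname{Diag}(x)\,G\operatorname{Diag}(x).$$

Let $A$ consist of the columns of $\Phi\operatorname{Diag}(x)$ indexed by $U$. Given $G$ and the node types, its entries are independent uniform signs.

Write the block matrix in (1) as the Gram matrix of unit vectors $w_0,x_1w_1,\dots,x_nw_n$. The remaining constraints are equivalent to

$$\sum_{i=1}^nx_iw_i=0,\qquad w_i=w_0\ \ (i\in R),\qquad \sum_{i\in U}A_{ji}(w_i-w_0)=0\ \ (j\in[m]).\tag{3}$$

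We have $Z^*_{ij}-Z_{ij}=\frac12x_ix_j\|w_i-w_j\|^2$. So for any vector $w$ and $u_i=(w-w_i)/2$,

$$\tfrac14\langle G,Z^*-Z\rangle=\sum_{i,j}S_{ij}\langle u_i,u_j\rangle.\tag{4}$$

Fix $0<\eta<\min(1,\mu/4)$, to be chosen later. Constants may depend on $a,b,\eta$. Let $L=\{i:d_i\le(\mu-\eta)\Lambda\}$, and let $n_j$ be the number of neighbors of $j$ in $L$. The first two lemmas describe the graph.

**Lemma 1.** *There are constants $K,c>0$ such that whp all degrees are at most $K\Lambda$, and*

$$\|G-\mathbb EG\|\le K\sqrt\Lambda,\qquad |L|\le n^{1-c},\qquad \max_jn_j\le K.$$

*Proof.* The degree bound follows from Chernoff's inequality, and the norm bound is [8, Theorem 5]. By Bernstein's inequality there is $c>0$ such that, for large $n$,

$$\mathbb P\big(|d_j-\mu\Lambda|\ge\eta\Lambda\big)\le n^{-2c},\tag{5}$$

even after conditioning on a bounded number of the pairs at $j$. Markov's inequality gives the bound on $|L|$.

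Fix $j$ and $K$ other nodes. Given the edges among these $K+1$ nodes, their margins are independent. So the $K$ nodes are all neighbors of $j$ in $L$ with probability at most $(pn^{-2c})^K$. The union bound is $n(a\Lambda n^{-2c})^K$, which is $o(1)$ for an integer $K\ge1/c$. □

Call a pooled node $i\in L$ *regular* if

- no other node of $L$ is within distance two of $i$;
- no neighbor of $i$ is erased or has margin above $(\mu+\eta)\Lambda$; and
- the number $k_i$ of pooled neighbors of $i$ satisfies $|k_i-\rho_0\sqrt{ab}\,\Lambda|\le\eta\Lambda$.

**Lemma 2.** *(a) For large $n$ and all $\ell\in\mathbb Z$, $\mathbb P(d_i=\ell)\le2r^\ell N/n$.*

*(b) For fixed $k,\ell_1,\dots,\ell_k$ and distinct nodes $i_1,\dots,i_k$,*

$$\mathbb P(d_{i_1}=\ell_1,\dots,d_{i_k}=\ell_k)\sim\prod_{j=1}^k \frac{r^{\ell_j}N}{n} .$$

*Given this event, these nodes span an edge with probability $O(p)$.*

*(c) Suppose $\epsilon N\to0$ and $\nu\to\infty$, and fix $\ell$. Each community contains $(r^\ell/2+o_P(1))\nu$ pooled nodes of margin $\ell$, and all but $o_P(\nu)$ of them are regular.*

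*Proof.* Consider a binomial variable with $n/2-O(1)$ trials and success probability $p$ or $q$. The ratio of its mass at $j$ to the Poisson mass with mean $a\Lambda/2$ or $b\Lambda/2$, respectively, is at most $1+o(1)$ uniformly in $j$. The ratio is $1+o(1)$ uniformly for $j\le\Lambda^2$, and larger values have total mass $n^{-\omega(1)}$.

Let $V,V'$ be independent Poisson variables of mean $\sqrt{ab}\,\Lambda/2$. The product of the two preceding Poisson masses at $(j,j')$ equals

$$n^{-I}r^{j-j'}\,\mathbb P(V=j,V'=j').\tag{6}$$

By Cauchy–Schwarz, $\mathbb P(V-V'=\ell)\le\mathbb P(V=V')$. For fixed $\ell$, the local central limit theorem gives $\mathbb P(V-V'=\ell)\sim(2\pi\sqrt{ab}\,\Lambda)^{-1/2}$. This proves (a), and (b) for $k=1$.

For general $k$, condition on the edges among the $k$ nodes. The margins become independent and are shifted by bounded amounts. With probability $1-O(p)$ there is no such edge and no shift. This proves (b). The count in (c) follows from (b) and Chebyshev's inequality.

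It remains to show that a pooled node $i$ with $d_i=\ell$ is regular with conditional probability $1-o(1)$. By (6) and Chebyshev's inequality,

$$\mathbb P\big(d_i=\ell,\ |\deg i-\sqrt{ab}\,\Lambda|>\Lambda^{0.9}\big)=O(n^{-I}\Lambda^{-0.8})=o(N/n).$$

The node types are independent of $G$, so conditionally $k_i=(\rho_0\sqrt{ab}+o_P(1))\Lambda$. Since $N$ grows polynomially, $\epsilon\Lambda\to0$, and whp no neighbor of $i$ is erased. Finally, condition on the $O(\Lambda)$ edges at $i$. By (5) and a union bound over paths of length one or two, the remaining requirements fail with probability $O(\Lambda^2n^{-2c})$. □

We next bound the objective by a linear function. Put

$$\kappa_\eta=\frac{\rho_0\sqrt{ab}+2\eta}{\mu-3\eta},$$

so that $\kappa_\eta\to\kappa$ as $\eta\to0$. For a large constant $C_1\ge\kappa_\eta$, define

$$h_i=\begin{cases}d_i-\kappa_\eta,& i\text{ regular},\\ d_i-C_1,& i\in L\text{ not regular},\\ \eta\Lambda,& i\notin L.\end{cases}$$

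**Lemma 3.** *Assume the conclusions of Lemma 1, that $n$ is large, and that either $R=\emptyset$ or $|R|=\Omega(n)$. For a feasible point of (1), let $\bar w=\frac1n\sum_{i=1}^nw_i$ and $z_i=\|w_i-\bar w\|^2/4$ for $0\le i\le n$. Then*

$$\tfrac14\langle G,Z^*-Z\rangle\ge\sum_{i\in U\cup F}h_iz_i+|R|z_0,\qquad A(z_U-z_0\mathbf 1)=0 .\tag{7}$$

*Proof.* Since the $w_i$ are unit vectors, $z_i-z_0=-\frac12\langle w_i-w_0,\bar w\rangle$. The second claim therefore follows from (3).

For the first claim, use (4) with $w=\bar w$, so that $\|u_i\|^2=z_i$ and $\sum_iu_i=\sum_ix_iu_i=0$. We need an upper bound on $\sum_{i,j}G_{ij}x_ix_j\langle u_i,u_j\rangle$.

Let $\Pi$ be the coordinate projection onto $L^c$. The edges with no end in $L$ form the matrix

$$\Pi G\Pi=\mathbb EG+\Pi(G-\mathbb EG)\Pi+E,\qquad\|E\|\le p\sqrt{2n|L|}=o(1).$$

The matrix $\mathbb EG=\frac{p-q}2xx^T+\frac{p+q}2\mathbf J-p\mathbf I$ contributes $-p\sum_{i=1}^nz_i\le0$. These edges therefore contribute at most

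$$K\sqrt\Lambda\sum_{i\notin L}z_i+o(1)\sum_{i=1}^nz_i .$$

An edge $\{i,j\}$ with an end in $L$ contributes at most $2\sqrt{z_iz_j}$. With $\mu'=\mu-3\eta$, we bound this by

$$\begin{cases}\Lambda^{-2}z_i+\Lambda^2z_0,& j\in R,\\[2pt] z_i+z_j,& i,j\in L\setminus R,\\[2pt] \dfrac{n_j}{\mu'\Lambda}z_i+\dfrac{\mu'\Lambda}{n_j}z_j,& i\in L\setminus R,\ j\notin L\cup R.\end{cases}$$

Now subtract all these bounds from $\sum_id_iz_i$. A node $j\notin L\cup R$ keeps a coefficient of at least

$$(\mu-\eta)\Lambda-\mu'\Lambda-K\sqrt\Lambda-o(1)\ge\eta\Lambda .$$

A node $i\in L\setminus R$ keeps at least

$$d_i-n_i-\frac1{\mu'\Lambda}\sum_{j\notin R}G_{ij}n_j-o(1).$$

By Lemma 1 this is at least $d_i-C_1$. If $i$ is regular, then $n_i=0$ and the sum equals $k_i$, so the coefficient is at least $d_i-\kappa_\eta$.

Finally, $z_i=z_0$ on $R$. If $R\neq\emptyset$, the total coefficient of $z_0$ is at least $\eta\Lambda|R\setminus L|-O(\Lambda^3|L|)\ge|R|$. □

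By (7), the main task is to show that the tallies exclude a polyhedral cone. The statistical dimension of such a cone $\mathcal K\subset\mathbb R^D$ is

$$\operatorname{sd}(\mathcal K)=\mathbb E\Big[\max_{y\in\mathcal K,\ \|y\|\le1}\langle g,y\rangle\Big]^2,$$

where $g$ is a standard normal vector and the square is inside the expectation. If $y\ge0$ and $\langle f,y\rangle\le0$, then $\langle g,y\rangle\le\|(g-\tau f)_+\|\,\|y\|$ for every $\tau\ge0$. Hence

$$\mathcal K\subset\{y\ge0:\langle f,y\rangle\le0\}\quad\Longrightarrow\quad\operatorname{sd}(\mathcal K)\le\sum_i\psi(\tau f_i).\tag{8}$$

We quote three published results. Parts (a) and (b) below are Theorems II and I of [17], applied to the intersection of $\mathcal K$ with the unit sphere. Part (c) is [19, Theorem 9.4.7]. In (a) and (c) we use that the Gaussian width of this intersection is at most $\sqrt{\operatorname{sd}(\mathcal K)}$.

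**Lemma 4.** *Let $\Xi$ be an $m\times D$ matrix with independent symmetric entries of variance one and uniformly bounded fifth absolute moments. Let $m\to\infty$ and fix $c>0$.*

*(a) If $D=\Theta(m)$ and $\operatorname{sd}(\mathcal K)\le(1-c)m$, then whp $\|\Xi y\|\ge\frac12\big(\sqrt m-\sqrt{\operatorname{sd}(\mathcal K)}\big)\|y\|$ for all $y\in\mathcal K$.*

*(b) If $D=\Theta(m)$, $\mathcal K$ contains no line, and $\operatorname{sd}(\mathcal K)\ge(1+c)m$, then whp $\mathcal K\cap\ker\Xi\ne\{0\}$.*

*(c) There is an absolute constant $C_0$ such that, for any $D$, if the entries are uniform signs and $m\ge C_0\operatorname{sd}(\mathcal K)$, then whp $\mathcal K\cap\ker\Xi=\{0\}$.*

Part (a) does not apply directly to $A$, because $|U|$ is much larger than $m$. We apply it to the nodes of small margin and handle the others with fresh rows.

**Lemma 5.** *Suppose $\epsilon N\to0$, $\nu\to\infty$ and $\liminf m/\nu>\delta(\kappa_\eta+\eta)$. Then whp the only $z\in\mathbb R^U$ with $z\ge0$, $\langle h,z\rangle\le0$ and $Az\in\mathbb R\,A\mathbf 1$ is $z=0$.*

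*Proof.* In this proof $h$ and $\mathbf 1$ are indexed by $U$. Put $\delta'=\delta(\kappa_\eta+\eta)$. Choose disjoint blocks of rows $A^{(1)},A^{(2)}$ of sizes $m_1\sim\lambda_1\nu$ and $m_2\sim\lambda_2\nu$, with $\lambda_1>\delta'$ and $\lambda_2>0$. Let

$$\mathcal C=\{z\ge0:\langle h-\eta\mathbf 1,z\rangle\le0\}.$$

We evaluate sums over nodes using Lemma 2(c) for margins in a bounded range, and Lemma 2(a) with Markov's inequality for the tails. In particular, whp $\|(2\cdot\mathbf 1-h)_+\|\le C_2\sqrt\nu$ for a constant $C_2$. For $z\in\mathcal C$, it follows that

$$\langle\mathbf 1,z\rangle-\langle h-\eta\mathbf 1,z\rangle\le C_2\sqrt\nu\,\|z\|.\tag{9}$$

Both terms on the left are nonnegative, and $\nu=o(|U|)$. Thus, uniformly in $z\in\mathcal C$ and $t\in\mathbb R$,

$$\|z+t\mathbf 1\|^2=(1+o(1))\big(\|z\|^2+t^2|U|\big).\tag{10}$$

By Minkowski's inequality, every polyhedral cone $\mathcal K\subset\mathcal C$ then satisfies

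$$\sqrt{\operatorname{sd}(\mathcal K+\mathbb R\mathbf 1)}\le(1+o(1))\big(\sqrt{\operatorname{sd}(\mathcal K)}+1\big).\tag{11}$$

*First block.* Fix $M\ge C_1+2$. Let $B=\{i\in U:d_i\le M\}$ and $B'=U\setminus B$, and let $\mathcal C_B$ consist of the vectors of $\mathcal C$ supported on $B$. Whp $|B|=\Theta(\nu)$. Using (8) with the $\tau$ that attains $\delta'$, and then (11), we get

$$\operatorname{sd}(\mathcal C_B+\mathbb R\mathbf 1)\le(\delta'+o_P(1))\nu .$$

This cone lies in the span of the orthonormal vectors $e_i$ ($i\in B$) and $\mathbf 1_{B'}/\sqrt{|B'|}$. In that basis $A^{(1)}$ satisfies the assumptions of Lemma 4. By Lemma 4(a) and (10), whp

$$\min_t\|A^{(1)}(y+t\mathbf 1)\|\ge c_1\sqrt\nu\,\|y\|\qquad(y\in\mathcal C_B),\tag{12}$$

where $c_1=(\sqrt{\lambda_1}-\sqrt{\delta'})/3$.

Put $C_3=C_2/c_1$, which does not depend on $M$, and let $\mathcal D=\{\theta:\|\theta\|\le C_3,\ \theta\perp A^{(1)}\mathbf 1\}$. Every probability vector $y$ on $B$ satisfies

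$$\langle h-\eta\mathbf 1,y\rangle+\max_{\theta\in\mathcal D}\langle\theta,A^{(1)}y\rangle\ge0 .$$

This is immediate if $y\notin\mathcal C_B$, and otherwise it follows from (9) and (12). The minimax theorem gives $\theta\in\mathcal D$ such that

$$h'\triangleq h+A^{(1)T}\theta\quad\text{satisfies}\quad h_i'\ge\eta\ \text{ for all }i\in B .$$

We may choose $\theta$ as a function of $G$, the node types, the columns of $A^{(1)}$ in $B$, and $A^{(1)}\mathbf 1_{B'}$.

*Second block.* Condition on the data that determine $\theta$. For $i\in B'$, the entries of the column $A^{(1)}_i$ are still independent signs. Their mean vector is $A^{(1)}\mathbf 1_{B'}/|B'|$, which has norm $O_P(\sqrt{m_1/|B'|})=o_P(1)$.

So, whp over the conditioning, the variable $g/M-\langle\theta,A^{(1)}_i\rangle$, with $g$ an independent standard normal, has mean in $[-1,1]$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $1+C_3^2$. Since $h_i\ge2$ on $B'$, the conditional expectation satisfies

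$$\mathbb E\,\psi(Mh_i')=M^2\,\mathbb E\big(g/M-\langle\theta,A_i^{(1)}\rangle-h_i\big)_+^2\le C_4M^2e^{-c_4h_i^2},$$

with $C_4,c_4>0$ independent of $M$.

Let $\mathcal C'=\{z\in\mathcal C:\langle h',z\rangle\le0\}$. Apply (8) with $\tau=M$, and then Lemma 2(a). The expectation of $\operatorname{sd}(\mathcal C')/\nu$, restricted to the preceding high-probability events, is at most

$$2\psi(M\eta)\sum_{\ell\le M}r^\ell+2C_4M^2\sum_{\ell>M}r^\ell e^{-c_4(\ell-C_1)^2}+o(1).$$

Call this $\varepsilon_M+o(1)$. Then $\varepsilon_M\to0$ as $M\to\infty$. The matrix $A^{(2)}$ is independent of $\mathcal C'$. By Markov's inequality, (11) and Lemma 4(c), with probability $1-O(\varepsilon_M)-o(1)$,

$$(\mathcal C'+\mathbb R\mathbf 1)\cap\ker A^{(2)}=\{0\}.$$

On this event, let $z\ge0$ satisfy $\langle h,z\rangle\le0$ and $A(z-t\mathbf 1)=0$. Since $\theta\perp A^{(1)}\mathbf 1$, we have $\langle h',z\rangle=\langle h,z\rangle\le0$, so $z\in\mathcal C'$. Hence $z-t\mathbf 1=0$, and (10) gives $z=0$. Let $n\to\infty$ and then $M\to\infty$. □

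**Part (i).** By (3), turning a revealed node into an erased or pooled node can only enlarge the feasible set. Passing to subsequences, assume that $\nu$ has a limit in $[0,\infty]$. There are three cases.

- *$\nu\to0$.* If $N\to0$, erase all revealed nodes. Otherwise $N\to\infty$ and whp $|R|\sim n$. In both cases Lemma 2(a) shows that whp $h_i>0$ on $U\cup F$. By (7), every optimal solution has $z_1=\dots=z_n=0$, which means $Z=Z^*$.

- *$\nu\to\infty$.* If $\rho_0=1$, pool all revealed nodes, which changes $\nu$ by a factor $1+o(1)$. Otherwise whp $|R|=\Omega(n)$. Choose $\eta$ so small that Lemma 5 applies. Since $\epsilon N\to0$, whp $h_i>0$ on $F$. For an optimal solution, (7) then gives $\sum_{i\in U}h_iz_i\le0$, so $z_U=0$ by Lemma 5. A second use of (7) gives $z_1=\dots=z_n=0$.

- *$\nu$ has a finite positive limit.* Then $N\to\infty$ and $\rho_0=0$. Raising $\rho$ to $\min(\sqrt m,\sqrt N)/N$ reduces this case to the previous one.

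**Part (ii).** Adding rows shrinks the feasible set, so we may assume $m/\nu\to\lambda\in(0,\delta(\kappa))$. Let $\bar A$ be $A$ with the additional row $x_U^T$. Matrices indexed by $U$ are extended by zero when paired with $S$. We first find an improving direction and then make it exactly feasible.

**Lemma 6.** *If $\eta$ is small enough, then whp there is a matrix $\Gamma_0\succeq0$ on $U$, block diagonal with blocks of size at most $K\Lambda+1$, such that*

$$\operatorname{tr}\Gamma_0=1,\qquad\bar A\operatorname{diag}\Gamma_0=0,\qquad\langle S,\Gamma_0\rangle\le-\eta .$$

*Proof.* Put $\kappa'=(\kappa-\eta/\mu)(1-\eta/\mu)-3\eta$, and take $\eta$ so small that $\delta(\kappa')>\lambda$. Fix an integer $M>|\kappa'|$, and now let $B$ be the set of regular nodes with $|d_i|\le M$. For $i\in B$ define

$$s_i=e_i+\frac1{\mu\Lambda}\sum_{j\in U}G_{ij}x_ix_je_j .$$

By regularity these vectors have disjoint supports. Edges between neighbors of $i$ contribute nonpositively to $s_i^TSs_i$, so

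$$s_i^TSs_i\le d_i-\frac{2k_i}{\mu\Lambda}+\frac{k_i(\mu+\eta)}{\mu^2\Lambda}\le d_i-\kappa'-3\eta .$$

Rescale each $s_i$ by a factor $1+o(1)$ so that $\|s_i\circ s_i\|=1$. Then, uniformly on $B$,

$$s_i^TSs_i\le d_i-\kappa'-2\eta,\qquad\|s_i\|^2\le2,\qquad\chi_i\triangleq x^T(s_i\circ s_i)=x_i+o(1).$$

Let $\Xi$ have the columns $A(s_i\circ s_i)$, $i\in B$. Given $G$ and the node types, its entries are independent, symmetric, bounded by $2$, and of variance one. Consider the cone

$$\mathcal K=\Big\{y\in\mathbb R^B:\ y\ge0,\ \ \sum_i(d_i-\kappa')y_i\le0,\ \ \sum_i\chi_iy_i=0\Big\}.$$

The maximum in the definition of $\operatorname{sd}$ is the distance from $g$ to the polar cone. By Farkas' lemma,

$$\frac{\operatorname{sd}(\mathcal K)}\nu=\mathbb E_g\min_{\tau\ge0,\ t\in\mathbb R}\ \frac1\nu\sum_{i\in B}\big(g_i-\tau(d_i-\kappa')-t\chi_i\big)_+^2 .$$

The function being minimized is convex in $(\tau,t)$. By Lemma 2(c), it converges pointwise in probability to

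$$\sum_{|\ell|\le M}\frac{r^\ell}2\Big[\psi\big(\tau(\ell-\kappa')+t\big)+\psi\big(\tau(\ell-\kappa')-t\big)\Big].$$

This limit is convex and even in $t$, and the term $\ell=-M$ makes it coercive on $\tau\ge0$. Pointwise convergence of convex functions is locally uniform, so the minima converge in probability. They are bounded by $\|g\|^2/\nu$, so their expectations over $g$ converge as well:

$$\frac{\operatorname{sd}(\mathcal K)}\nu\ \xrightarrow{\ P\ }\ \delta_M\triangleq\min_{\tau\ge0}\sum_{|\ell|\le M}r^\ell\psi\big(\tau(\ell-\kappa')\big).$$

These truncated sums are continuous and increase with $M$, and their minimizers stay in a bounded interval. Hence $\delta_M\uparrow\delta(\kappa')$. Choose $M$ with $\delta_M>\lambda$.

By Lemma 4(b), whp there is a nonzero $y\in\mathcal K\cap\ker\Xi$. The matrix $\Gamma_0=\sum_iy_is_is_i^T$ satisfies $\bar A\operatorname{diag}\Gamma_0=0$ and

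$$\langle S,\Gamma_0\rangle\le-2\eta\sum_iy_i\le-\eta\operatorname{tr}\Gamma_0 .$$

Normalizing its trace finishes the proof. □

**Lemma 7.** *Whp there is $\Gamma\succeq0$ on $U$ whose range is $\ker\bar A$, with $\bar A\operatorname{diag}\Gamma=0$ and $\langle S,\Gamma\rangle<0$.*

*Proof.* Let $n'=|U|$. Whp $n'\sim\rho n$, so $(m+1)/n'\le n^{-I}$. Let $P$ be the orthogonal projection onto $\ker\bar A$, and let $Q=\mathbf I-P$. We first show that whp, for all $i\ne j$,

$$Q_{jj}\le2n^{-I},\qquad Q_{ij}^2\le\frac{4\Lambda^2n^{-I}}{n'},\qquad\frac12\le(P\mathbf 1)_j\le\frac32 .\tag{13}$$

The singular values of $A$ are whp $\sqrt{n'}+O(\sqrt m)$ [19, Theorem 4.6.1], and $\|Ax_U\|=O_P(\sqrt{mn'})$. So all eigenvalues of $H=\bar A\bar A^T$ are $(1+o_P(1))n'$. Each column $\bar A_j$ has squared norm $m+1$. Hence whp

$$H_j\triangleq H-\bar A_j\bar A_j^T\succeq\frac{n'}2\mathbf I\quad\text{for all }j.$$

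Since $Q=\bar A^TH^{-1}\bar A$, the first bound in (13) follows.

Let $v$ be a vector determined by the columns other than $j$. The Sherman–Morrison formula and Hoeffding's inequality give

$$|v^TH^{-1}\bar A_j|\le|v^TH_j^{-1}\bar A_j|\le\Lambda\|H_j^{-1}v\|\le\frac{2\Lambda\|v\|}{n'},$$

outside a further event of probability $n^{-\omega(1)}$. Taking $v=\bar A_i$ gives the second bound in (13). For the third, take $v=\bar A\mathbf 1-\bar A_j$. A second moment bound shows that whp $\|v\|\le\Lambda\sqrt{(m+1)n'}$ for all $j$. Thus $|(Q\mathbf 1)_j|\le2n^{-I}+2\Lambda^2n^{-I/2}$, and (13) is proved.

With $\Gamma_0$ from Lemma 6, define

$$\Gamma_1=\Gamma_0+\Lambda^{-2}\operatorname{Diag}\big(\operatorname{diag}\Gamma_0+P\mathbf 1/n'\big),\qquad z=\operatorname{diag}\Gamma_1 .$$

Then $\bar Az=0$, $\sum_jz_j\le2$ and $z_j\ge1/(2\Lambda^2n')$. A positive semidefinite block of size $k$ is at most $k$ times its diagonal part, so

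$$\frac1{2\Lambda^2}\operatorname{Diag}(z)\preceq\Gamma_1\preceq\Lambda^2\operatorname{Diag}(z).\tag{14}$$

Put $\zeta=n^{-I/3}$. By (13), $Q_{jj}\le\zeta^2$ and $\sum_iQ_{ij}^2z_i\le\zeta^2z_j$ for every $j$. With (14) this gives $(Q\Gamma_1Q)_{jj}\le\Lambda^2\zeta^2z_j$. By Cauchy–Schwarz,

$$|(P\Gamma_1P)_{jj}-z_j|\le3\Lambda\zeta z_j .$$

The linear map $\xi\mapsto\operatorname{diag}(P\operatorname{Diag}(\xi)P)$ has $j$th coordinate $(1-2Q_{jj})\xi_j+\sum_iQ_{ij}^2\xi_i$. In the norm $\max_j|\xi_j|/z_j$, it is within $3\zeta^2$ of the identity. So there is $\xi$ with $|\xi_j|\le6\Lambda\zeta z_j$ such that the matrices

$$\Gamma_2=\Gamma_1+\operatorname{Diag}(\xi),\qquad\Gamma=P\Gamma_2P$$

satisfy $\operatorname{diag}\Gamma=z$. By (14), $\Gamma_2\succ0$, so the range of $\Gamma$ is $\ker\bar A$.

Finally, $\|\Gamma_2-\Gamma_0\|_*=O(\Lambda^{-2})$ and

$$\|\Gamma-\Gamma_2\|_*\le2\|Q\Gamma_2\|_*\le2\sqrt{\operatorname{tr}(Q\Gamma_2Q)\operatorname{tr}\Gamma_2}=O(\Lambda\zeta).$$

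Since $\|S\|\le2K\Lambda$, we conclude that $\langle S,\Gamma\rangle\le-\eta+O(1/\Lambda)<0$. □

The vector $z=\operatorname{diag}\Gamma$ lies in the range of $\Gamma$, so $\Gamma\succeq tzz^T$ for small $t>0$. Hence there are a unit vector $w_0$ and vectors $u_i$, $i\in U$, with

$$\langle u_i,w_0\rangle=tz_i,\qquad\langle u_i,u_j\rangle=t\Gamma_{ij}.$$

Set $u_i=0$ outside $U$, and let $w_i=w_0-2u_i$. These are unit vectors, and they satisfy (3) because $\bar A\Gamma=0$. By (4),

$$\langle G,Z^*-Z\rangle=4t\langle S,\Gamma\rangle<0 .$$

So $Z^*$ is not optimal. This proves part (ii) and completes the proof of Theorem 1. □

The next result compares (1) with arbitrary estimators.

**Theorem 2.** *Let $X^*$ be uniform over balanced vectors.*

*(i) Suppose that $\rho N\to\infty$ and $\limsup \frac{m\log_2n}{\rho N}<1$. Then every estimator recovers $Z^*$ with probability $o(1)$. This holds even if the rows of $\Phi$ are arbitrary vectors in $\{0,\pm1\}^n$, chosen adaptively after seeing $G$.*

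*(ii) If $\epsilon N\not\to0$, then no estimator recovers $Z^*$ whp, for any $m$. If $\epsilon N\to\infty$, the success probability is $o(1)$.*

*Proof.* Flipping pairwise nonadjacent nodes of margin zero does not change $X^TGX$.

For (i), fix a small $\eta>0$. By Lemma 2(b), each community has $(1/2+o_P(1))\rho N$ pooled nodes of margin zero. These nodes span $O_P(p\rho^2N^2)=o_P(\rho N)$ edges. So whp they include an independent set with $k=\lfloor(1-\eta)\rho N/2\rfloor$ nodes of each label. All $\binom{2k}k$ balanced relabelings of this set are equally likely given $G$, $Y$ and the node types. Hence whp the posterior probability of $X^*$ is at most $\binom{2k}k^{-1}$.

Given these data and its own randomness, the estimator sees one of at most $(n+1)^m$ sequences of tallies. Each output is correct for at most two label vectors. The success probability is therefore at most

$$o(1)+2(n+1)^m\binom{2k}k^{-1},$$

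which is $o(1)$ for small $\eta$.

For (ii), note that relabeling erased nodes leaves the tallies unchanged. If $\epsilon N\to\infty$, apply the preceding argument to the erased nodes, with the tallies included in the conditioning.

Suppose instead that $\epsilon N\to c\in(0,\infty)$ along a subsequence. Count the nonadjacent pairs of erased nodes with zero margins and opposite labels. By Lemma 2(b), this count has mean tending to $c^2/4$ and bounded second moment. So such a pair exists with probability bounded away from zero. Swapping its labels gives a different partition with the same posterior probability. The error probability is therefore at least half the probability that such a pair exists. □

In particular, let $\epsilon=n^{-\beta+o(1)}$, $\rho=n^{-\alpha+o(1)}$ and $m=n^{\gamma+o(1)}$. Theorem 1, applied along subsequences on which $\rho$ converges, shows that (1) achieves exact recovery if

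$$(\sqrt a-\sqrt b)^2+2\min\{\beta,\ \alpha+\gamma\}>2 .$$

By Theorem 2, every estimator fails whp if the reverse strict inequality holds.

## 3. NUMERICAL RESULTS

This section evaluates the threshold constant from its formula. It does not report simulations.

Put $\sigma_k=\log r+2\pi\mathrm ik$. Direct integration gives

$$\int_{\mathbb R}e^{\sigma_ks}\psi(\tau s)\,ds=2\tau^2\sigma_k^{-3}e^{\sigma_k^2/(2\tau^2)} .$$

By Poisson summation, the series in (2) equals

$$r^\kappa\sum_{k\in\mathbb Z}e^{2\pi\mathrm ik\kappa}\,2\tau^2\sigma_k^{-3}e^{\sigma_k^2/(2\tau^2)} .$$

Relative to the term $k=0$, the other terms have total size at most $2\sum_{k\ge1}(\log r/(2\pi k))^3<(\log r)^3/100$. The term $k=0$ is smallest at $\tau^2=(\log r)^2/2$. Therefore

$$\delta(\kappa)=\frac{e\,r^\kappa}{\log r}(1+\vartheta),\qquad|\vartheta|\le\frac{(\log r)^3}{100}.\tag{15}$$

Table 1 lists the leading term of (15), which is accurate to within $0.6\%$ for these parameters.

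| $a$ | $b$ | Exponent $1-I$ of $N$ | $\delta(\kappa)$ for $\rho_0=0$ | $\delta(\kappa)$ for $\rho_0=1$ |
|---|---|---|---|---|
| 3 | 1 | 0.732 | 4.95 | 12.81 |
| 4 | 1 | 0.500 | 3.92 | 9.88 |
| 5 | 1 | 0.236 | 3.38 | 8.31 |

**Table 1.** The SDP passes from failure to success at $m\sim\delta(\kappa)\rho N$ tallies.

For example, take $a=4$, $b=1$ and $\beta>1/2$. The theorem of [1] uses $(1-o(1))n$ revealed labels. By Theorem 1, asymptotically $2.8\sqrt{n/\log n}$ tallies of those labels are enough for the SDP.
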